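\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ro}{\mathsf{o}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}

\title{On De Finetti's control with a hidden regime: bail-outs as signals and the failure of double barrier strategies under Poisson observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double barrier strategies solve the dividend and capital injection problem with Poisson dividend dates in fully observed Markov additive models. We show that this structure is lost when the regime is hidden and the manager sees only the surplus at the Poisson dates and the injections that keep it non-negative. We work with spectrally positive models with downward jumps at regime switches, any constant discount rate and any unit injection cost $\phi>1$. The value function always has slope at most $\phi$. Conversely, on a compact interval away from zero, every smooth function with slope below $\phi$ is, up to a constant, the value function of a five-regime model. On a bounded range of surplus, the optimal no-dividend region in the initial regime can be any set that is the closure of its interior and contains a neighbourhood of zero. In particular, it can have infinitely many bands. Finally, with two regimes and an uncertain initial regime, the worst-case loss of the best barrier at a single dividend date can be arbitrarily close to $\phi-1$ per unit of surplus. This constant is sharp.
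\end{abstract}

\section{Introduction}

In the bail-out version of De Finetti's problem, shareholders collect dividends and cover every deficit at a cost $\phi>1$ per unit. Its solution has proved remarkably insensitive to the model. The problem with ruin may require several dividend bands \cite{AM05}, whereas in the bail-out problem one finds a double barrier: capital is injected at zero, and surplus above one level is paid out.

For spectrally one-sided L\'evy processes this goes back to \cite{APP07,BKY13}. General L\'evy processes are treated in \cite{Noba21} and, with Poisson dividend dates, in \cite{MNP25}. For Markov additive models see \cite{WYY22} and, with Poisson dates, \cite{MMNP22} and Bo, Wang and Yan \cite{BWY22}. The last paper settles the spectrally positive case and is our starting point. The most general result we know is due to Noba \cite{Noba26}, who allows renewal dividend dates, two-sided jumps and a general right process as modulator. In all of these works the manager sees both the surplus and the regime at all times.

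A hidden drift or regime has been considered for diffusions with ruin in \cite{Szo15,DeA20,GLH26}. There the surplus is watched continuously, so the filter does not depend on the dividends. Poisson observation, however, is meant to describe books that are opened only from time to time \cite{ACT11}. It is therefore natural to ask whether the theorem of \cite{BWY22} holds when the surplus is really seen only at the Poisson dates, with the posterior law of the regime in place of the regime. One further source of information cannot be removed from this model, because injections are made continuously and whoever pays for them sees them.

We show that the answer is negative, and we determine how badly the conclusion can fail. The bound $\phi$ on the slope of the value function survives (Proposition \ref{p.slope}), and barriers remain optimal if the past path is disclosed at each date (Proposition \ref{p.disc}). Without disclosure, five regimes suffice to produce any smooth value function with slope below $\phi$, up to a constant and on a compact interval away from zero. They also produce essentially any band structure on a bounded range (Theorem \ref{t.five}). With two regimes, the worst-case loss of the best barrier at one date can approach the trivial bound that is achieved by paying out everything (Theorem \ref{t.two}).

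The cause is that a smaller reserve triggers more bail-outs and so reveals more of the path. That a control may affect what is learned is the classical dual effect \cite{BT74}. Its closest relatives here are inventory models in which the stock level determines what is observed \cite{LP99,BCS07,CP08}. We know of no earlier occurrence of this effect in the bail-out problem, and of no earlier realization theorem or sharp bound of the above kind.

As in \cite{JP12,BWY22}, we pass through a single-regime problem with a final payoff, but we use it in the opposite direction. We prescribe the value function, read off the payoff from the Hamilton--Jacobi--Bellman equation, and then build a model which generates that payoff. The model contains two successive losses. Their sum says nothing about the future regime, while the way it is split determines that regime. The split is seen when a bail-out comes early enough, and so the law of the first loss controls the value of information at every surplus level.

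Section \ref{s.form} formulates the problem and states the results. Section \ref{s.aux} studies two auxiliary problems. Section \ref{s.main} constructs the five-regime model and proves the theorems.

\section{Problem Formulation with a Hidden Regime}\label{s.form}

\subsection{Some preliminaries}

A \emph{model} is a spectrally positive Markov additive process $(X,Y)$ with $X_0=0$. The regime $Y$ is a Markov chain on a finite set $\mathcal E$, possibly with absorbing states. In regime $i$, the process $X$ moves as an integrable L\'evy process which has no negative jumps and is not a subordinator. A pure drift $-ct$ with $c>0$ is allowed. At a switch from $i$ to $j$, $X$ drops by an independent, integrable, non-negative \emph{loss} whose law depends on $(i,j)$.

The \emph{dates} $T_1<T_2<\cdots$ are the points of an independent Poisson process of rate $\gamma$, and $T_0=0$. Almost surely $X$ does not jump at a date. The constants $\gamma>0$, $\delta>0$ (the discount rate) and $\phi>1$ are arbitrary and fixed throughout. We put
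\[
\beta:=\E[e^{-\delta T_1}]=\frac{\gamma}{\gamma+\delta},\qquad
\cM f(u):=\sup_{0\le y\le u}\{u-y+f(y)\}.
\]
For functions of several variables, $\cM$ acts on the first.

One family of models will be used twice. Let $Z^{\rA},Z^{\rB}$ be L\'evy processes as above, and let $\nu,M>0$. The \emph{pending loss model} has regimes $\rA$ and $\rB$. The chain moves from $\rA$ to $\rB$ at rate $\nu$, and $\rB$ is absorbing. Moreover,
\begin{equation}\label{e.pend}
X_t=Z_t+2MG_t-M\one_{\{Y_t\ne Y_0\}},
\end{equation}
where $Z$ moves as $Z^i$ in regime $i$ and $G$ is an independent Poisson process of rate one. For this model we identify a prior with the probability $p$ of $\rA$.

\subsection{Problem formulation}

Let $x\ge0$ be the initial surplus and $p$ the law of $Y_0$. The manager knows $x$, $p$ and the model. If $\xi_n$ is the dividend paid at $T_n$, then
\[
D_t=\sum_{n\ge1}\xi_n\one_{\{T_n\le t\}},\qquad R_t=\sup_{s\le t}(D_s-x-X_s)^+,\qquad U_t=x+X_t-D_t+R_t .
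\]
Thus capital is injected exactly when it is needed. Double barrier strategies inject in this way, so allowing other injections could not restore their optimality. The \emph{record} at $T_n$ is
\[
O_n=\big(T_1,\dots,T_n;\ U_{T_1-},\dots,U_{T_n-};\ (R_{t\wedge T_n})_{t\ge0}\big).
\]
A \emph{strategy} $\pi$ chooses each $\xi_n\in[0,U_{T_n-}]$ as a Borel function of $O_n$. We set
\[
V_\pi(x,p)=\E_{x,p}\Big[\sum_{n\ge1}e^{-\delta T_n}\xi_n-\phi\int_0^\infty e^{-\delta t}\dd R_t\Big],\qquad V(x,p)=\sup_\pi V_\pi(x,p),
\]
and write $i$ for the prior concentrated at $i$. The record determines $X$ at the dates. It also determines $X$ at the jump times of $R$, because $U=0$ at those times.

Let $X_n^*=\sup_{T_{n-1}\le t\le T_n}|X_t-X_{T_{n-1}}|$. Then $R_{T_n}-R_{T_{n-1}}\le X_n^*$ and $U_{T_n-}\le x+2\sum_{j\le n}X_j^*$. Hence $\E_{x,p}[e^{-\delta T_n}U_{T_n-}]=O(n\beta^n)$ uniformly in $\pi$, and all payoffs are finite. For a function $f(u,i)$ of linear growth, define
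\begin{align*}
\cT f(u,i)&=\E_{u,i}\Big[-\phi\int_0^{T_1}e^{-\delta t}\dd R_t+e^{-\delta T_1}\cM f(U_{T_1-},Y_{T_1})\Big],\\
\Delta_n^f&=\cM f(U_{T_n-},Y_{T_n})-\xi_n-f(U_{T_n},Y_{T_n})\ \ge 0 .
\end{align*}
If $\cT f-f$ is bounded, conditioning at each date and summing gives
\begin{equation}\label{e.tele}
V_\pi(x,i)=f(x,i)+\E_{x,i}\sum_{n\ge0}e^{-\delta T_n}(\cT f-f)(U_{T_n},Y_{T_n})-\E_{x,i}\sum_{n\ge1}e^{-\delta T_n}\Delta^f_n .
\end{equation}

We first record what remains of the classical theory.

\begin{prop}\label{p.slope}
In every model, $V(x',p)-V(x,p)\le\phi(x'-x)$ for $0\le x\le x'$.
\end{prop}

\begin{proof}
Take a strategy $\pi'$ for $x'$, with processes $U',R'$. Define $\pi$ for $x$ by $U_{T_n}=U_{T_n-}\wedge U'_{T_n}$, and let $\Gamma=U'-U\ge0$. For $T_n\le t<T_{n+1}$,
\[
R'_t-R'_{T_n}=(R_t-R_{T_n}-\Gamma_{T_n})^+,\qquad \Gamma_t=(\Gamma_{T_n}-R_t+R_{T_n})^+ .
\]
By induction the record of $\pi'$ is a function of the record of $\pi$, so $\pi$ is a strategy. The process $\Gamma$ is non-increasing. Between dates $\dd(R-R')=-\dd\Gamma$, and at a date $\xi_n'-\xi_n=\Gamma_{T_n-}-\Gamma_{T_n}$. Hence $V_{\pi'}(x',p)-V_\pi(x,p)\le\phi\Gamma_0$.
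\end{proof}

In the \emph{disclosed problem}, $\xi_n$ may depend on $T_1,\dots,T_n$ and on the whole path $(X_t)_{t\le T_n}$. Let $\Pi_n$ be the conditional law of $Y_{T_n}$ given these data. The next result follows from dynamic programming between dates, as in \cite{Noba26}, and we claim no novelty for it.

\begin{prop}\label{p.disc}
The value function of the disclosed problem is concave in $x$. There is a Borel function $b$ such that $\xi_n=(U_{T_n-}-b(\Pi_n))^+$ is optimal in that problem.
\end{prop}

\begin{proof}
Use $\Pi_n$ in place of $Y_{T_n}$ in $\cT$ and in \eqref{e.tele}. Let $\mathcal C$ consist of the Borel functions $f(u,p)$ which are concave in $u$, have slopes in $[0,\phi]$, and differ from $\beta u$ by a bounded function. For $f\in\mathcal C$, put $b_f(p)=\inf\{u:f'_+(u,p)\le1\}<\infty$. Then $\cM f(u,p)=f(u\wedge b_f(p),p)+(u-b_f(p))^+$. This function is concave, has slopes in $[1,\phi]$, and differs from $u$ by a bounded function.

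Let $\tau_u=\inf\{t:X_t<-u\}$. The random variable inside $\cT f(u,p)$ is Lipschitz in $u$. Its right derivative is $\phi e^{-\delta\tau_u}$ for $u<-\inf_{t\le T_1}X_t$, and is $e^{-\delta T_1}(\cM f)'_+(u+X_{T_1},\Pi_1)$ otherwise. Since $\Pi_1$ does not depend on $u$, this derivative is non-increasing and lies in $[0,\phi]$. Thus $\cT$ maps $\mathcal C$ into itself, and it contracts the uniform distance by the factor $\beta$. Apply \eqref{e.tele} to its fixed point $f$ and take $b=b_f$.
\end{proof}

Our first theorem shows that without disclosure Proposition \ref{p.slope} is essentially all that can be said. Both theorems are proved in Section \ref{s.main}.

\begin{thm}\label{t.five}
Let $0<a<L$.
\begin{itemize}
\item[(i)] For every $v\in C^3([0,L])$ with $v'<\phi$, there is a five-regime model with a regime $\ro$ such that $V(x,\ro)-v(x)$ is constant on $[a,L]$.
\item[(ii)] Let $[0,a]\subset K\subset[0,L]$, where $K$ is the closure of its interior. There is a five-regime model with a regime $\ro$ such that the following holds for $Y_0=\ro$ and every $x\in[0,L]$. The record $O_n$ determines whether $Y_{T_n}=\ro$, an optimal strategy exists, and every optimal strategy satisfies
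\begin{equation}\label{e.band}
U_{T_n}=\max\big(K\cap[0,U_{T_n-}]\big)\quad\text{a.s. on }\{Y_{T_n}=\ro\},\qquad n\ge1 .
\end{equation}
\end{itemize}
\end{thm}

A barrier corresponds to $K=[0,b]$. In contrast, $K$ may have uncountably many components: add to $[0,a]$ the closure of the gaps of odd generation in a middle-thirds Cantor set placed in $(a,L)$. Note that the decision \eqref{e.band} is taken when the manager knows the current regime with certainty.

To measure the cost of insisting on a barrier, suppose that a dividend may also be paid at time zero. A manager with surplus $u$ who uses the barrier $b$ at that date, and is unrestricted afterwards, loses
\[
\ell_b(u,p)=\cM V(u,p)-(u-b)^+-V(u\wedge b,p).
\]
The worst-case loss of the best barrier, per unit of surplus, is
\[
\Lambda(p)=\inf_{b\in[0,\infty]}\ \sup_{u>0}\ \frac{\ell_b(u,p)}{u}.
\]
The corresponding quantity for the disclosed problem is zero.

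\begin{thm}\label{t.two}
In every model $\Lambda(p)\le\phi-1$. Conversely, let $Z^{\rA},Z^{\rB}$ be either
\begin{itemize}
\item[(a)] Brownian motions with arbitrary drifts and distinct positive volatilities $\sigma_{\rA},\sigma_{\rB}$, or
\item[(b)] compound Poisson processes with positive rates and exponential upward jumps, with added drifts $-c_{\rA},-c_{\rB}$, where $c_{\rA},c_{\rB}>0$ are distinct.
\end{itemize}
Let $x>0$ and $\varepsilon\in(0,\phi-1)$. There are $\nu>0$, $p\in(0,1)$ and $\varepsilon'>0$ such that, for all large $M$, the pending loss model satisfies
\[
V(x,p)\le V(0,p)-\varepsilon'M\qquad\text{and}\qquad \Lambda(p)\ge\phi-1-\varepsilon .
\]
\end{thm}

In particular, an arbitrarily small amount of initial capital can lower the value of the firm by an arbitrarily large amount.

\section{Two Auxiliary Dividend Problems}\label{s.aux}

\subsection{A problem with a non-concave final payoff}

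Let $X_t=-ct$ with $c>0$, let $x\in[0,L]$, and let $\omega$ be continuous on $[0,L]$. The firm is stopped at an independent exponential time of rate $\lambda$ and then receives $\omega(U)$. A strategy is now a function of the dates alone. With $q=\lambda+\delta$, its payoff is
\[
V^\omega_\pi(x)=\E_x\Big[\sum_{n\ge1}e^{-qT_n}\xi_n-\phi\int_0^\infty e^{-qt}\dd R_t+\lambda\int_0^\infty e^{-qt}\omega(U_t)\dd t\Big].
\]
This is the auxiliary problem of \cite{BWY22} for a pure drift, without the concavity assumption on $\omega$. Adding a constant to $\omega$ shifts all payoffs by one constant.

\begin{lem}[Verification Lemma]\label{l.ver}
Let $w\in C^1([0,L])$ satisfy $w'(0)=\phi$, and define $\omega$ by
\begin{equation}\label{e.hjb}
\lambda\omega=cw'+qw-\gamma(\cM w-w).
\end{equation}
Then $V^\omega_\pi(x)=w(x)-\E_x\sum_{n\ge1}e^{-qT_n}\Delta_n^w$. Consequently $w$ is the value function, and $\pi$ is optimal if and only if, almost surely, each $U_{T_n}$ maximizes $w(y)-y$ over $[0,U_{T_n-}]$.
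\end{lem}

\begin{proof}
Between dates $\dd R_t=c\one_{\{U_t=0\}}\dd t$, so $\dd w(U_t)=-cw'(U_t)\dd t+\phi\,\dd R_t$. At $T_n$ the process $w(U)$ jumps by $(\cM w-w)(U_{T_n-})-\xi_n-\Delta_n^w$. Integrate $\dd(e^{-qt}w(U_t))$ over $(0,\infty)$, compensate the first term of the jump, and use \eqref{e.hjb}. This gives the identity. The largest maximizer of $w(y)-y$ over $[0,u]$ is monotone in $u$, hence Borel, so all $\Delta_n^w$ can be made zero.
\end{proof}

The next lemma shows that a prescribed value function arises from a payoff which satisfies a one-sided differential inequality. We shall realize all such payoffs in Section \ref{s.main}.

\begin{lem}\label{l.design}
Let $v,a,L$ be as in Theorem \ref{t.five}(i), and let $\alpha=a/2$. There are $c,\lambda,\kappa_0>0$ and $w\in C^2([0,L])$ with the following properties.
\begin{itemize}
\item[(i)] $w'(0)=\phi$, $w'=v'$ on $[a,L]$, and $w'>1$ wherever $v'>1$.
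\item[(ii)] The payoff $\omega$ in \eqref{e.hjb} is Lipschitz. The function $h=\phi-\omega'_+$ is right-continuous and of bounded variation on $[0,L)$, and
\begin{equation}\label{e.cond}
h=0\ \text{ on }[0,\alpha],\qquad \dd h+\kappa_0h\,\dd y\ \ge\ \frac{2\phi\delta}{c}\,\dd y\ \text{ on }(\alpha,L).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Put $d=\phi-v'>0$, and choose $c_0>0$ with $c_0d'+d>0$ on $[0,L]$. Let $\chi$ be non-decreasing, equal to $0$ on $[0,\alpha]$, of class $C^2$ on $[\alpha,L]$, equal to $(y-\alpha)^2$ just to the right of $\alpha$, and equal to $1$ on $[a,L]$. For a large $\lambda$ set
\[
c=c_0q,\qquad d_0(y)=\frac{\delta\phi}{q}\big(1-e^{-y/c_0}\big),\qquad w(0)=0,\qquad w'=(1-\chi)(\phi-d_0)+\chi v' .
\]
Then (i) holds as soon as $\delta\phi/q<\phi-1$.

Let $g(y)=w(y)-y$ and $m=\cM w-w$, so that $m(y)=\max_{0\le t\le1}g(ty)-g(y)$. There is a constant $C_1$ with $|g'|,|g''|\le C_1$ for all large $\lambda$. Hence $m$ is $2C_1$-Lipschitz and $m(y)+C_1y^2$ is convex. In particular, $m'_+$ is right-continuous and of bounded variation, with $\dd m'_+\ge-2C_1\dd y$. Since $g'>0$ on a neighbourhood of $[0,\alpha]$, the function $m$ vanishes there.

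Write $w'=\phi-d_0-d_1$, where $d_1=\chi(d-d_0)$. Since $cd_0'+qd_0=\delta\phi$, differentiating \eqref{e.hjb} gives
\[
\lambda h=qP_\lambda+\gamma m'_+,\qquad P_\lambda:=c_0d_1'+d_1 .
\]
Thus $h$ has the stated regularity and vanishes on $[0,\alpha]$. As $\lambda\to\infty$, $P_\lambda$ converges in $C^1([\alpha,L])$ to $P=c_0\chi'd+\chi(c_0d'+d)$. Here $P(\alpha)=0$, $P'(\alpha)=2c_0d(\alpha)>0$, and $P>0$ on $(\alpha,L]$. By compactness there are $\kappa_0,\varepsilon_0>0$ with $P'+\kappa_0P\ge2\varepsilon_0$ on $[\alpha,L]$. For large $\lambda$ it follows that, on $(\alpha,L)$,
\[
\dd h+\kappa_0h\,\dd y\ge\Big[\frac q\lambda(P_\lambda'+\kappa_0P_\lambda)-\frac{2C_1\gamma(1+\kappa_0)}{\lambda}\Big]\dd y\ge\varepsilon_0\,\dd y .
\]
Finally $c\to\infty$ as $\lambda\to\infty$, so that eventually $2\phi\delta/c\le\varepsilon_0$.
\end{proof}

\subsection{The problem with a pending loss}

Consider the model \eqref{e.pend}, with $\nu$ so large that
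\begin{equation}\label{e.theta}
\theta:=\frac{\nu\phi+\beta}{\nu+1+\delta}>1 .
\end{equation}
Note that $\theta<\phi$ and that $\theta\to\phi$ as $\nu\to\infty$. For large $M$ one would like to keep a reserve $M$ in regime $\rA$ and nothing in regime $\rB$. Accordingly, let $\pi_{\rB}$ pay everything at every date. Let $\pi_{\rA}$ retain $U_{T_n-}\wedge M$ as long as all increments $X_{T_j}-X_{T_{j-1}}$, $j\le n$, are at distance less than $M/2$ from $2M\mathbb Z$, and pay everything from then on.

For $i\in\{\rA,\rB\}$, consider the measures
\[
Q^i(\cdot)=\Pp_{x,i}\big(O_1\in\cdot\,,\ T_1\le1,\ Y_{T_1}=i,\ U_{T_1-}\ge M\big),
\]
and let $Q_M(x)$ be the total mass of $Q^{\rA}\wedge Q^{\rB}$. It measures how often a large sum must be allocated at $T_1$ without knowledge of the regime.

\begin{lem}\label{l.pend}
There are functions
\[
f(u,\rA)=f(0,\rA)+\theta(u\wedge M)+\beta(u-M)^+,\qquad f(u,\rB)=f(0,\rB)+\beta u,
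\]
and a constant $C$ independent of $M$, $x$ and $p$, such that
\begin{align}
V_{\pi_i}(x,i)&\ge f(x,i)-C,\qquad i\in\{\rA,\rB\},\label{e.right}\\
V_{\pi_{\rA}}(x,\rB)&\ge f(x,\rB)-C-M\gamma/\delta,\label{e.wrong}\\
V(x,p)&\le f(x,p)+C-\varepsilon_p\,Q_M(x)\,M.\label{e.upper}
\end{align}
Here $f(x,p)=pf(x,\rA)+(1-p)f(x,\rB)$ and $\varepsilon_p=e^{-\delta}\min(p,1-p)\min(\theta-1,1-\beta)$.
\end{lem}

\begin{proof}
We have $(\cM f-f)(u,\rA)=(1-\beta)(u-M)^+$ and $(\cM f-f)(u,\rB)=(1-\beta)u$. Consider the expression
\begin{multline*}
f(u+2M,i)-(1+\delta)f(u,i)+\gamma(\cM f-f)(u,i)\\
+\nu\one_{\{i=\rA\}}\big[f((u-M)^+,\rB)-\phi(M-u)^+-f(u,\rA)\big],
\end{multline*}
which is continuous in $u$. For $i=\rA$ and $u<M$, its derivative is $\beta-(1+\delta)\theta+\nu(\phi-\theta)=0$. In the other cases its derivative is $\gamma(1-\beta)-\delta\beta=0$. We may therefore choose $f(0,\rB)$, and then $f(0,\rA)$, so that the expression vanishes identically. By Dynkin's formula, $\cT f=f$ when $Z$ is replaced by zero.

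Let $Z^*=\sup_{t\le T_1}|Z_t|$ and $z^*=\max_i\E_i[Z^*]$, which is finite and does not depend on $M$. Before $T_1$, restoring $Z$ changes $R$ by at most $Z^*$ and $U$ by at most $2Z^*$. By integration by parts, it changes $\int_0^{T_1}e^{-\delta t}\dd R_t$ by at most $Z^*$. As $\cM f$ is $\phi$-Lipschitz, we obtain $|\cT f-f|\le3\phi z^*$. Hence \eqref{e.tele} gives, for every strategy,
\begin{equation}\label{e.approx}
\Big|V_\pi(x,i)-f(x,i)+\E_{x,i}\sum_{n\ge1}e^{-\delta T_n}\Delta_n^f\Big|\le\frac{3\phi z^*}{1-\beta}.
\end{equation}

In regime $\rB$ we have $\Delta_n^f=(1-\beta)U_{T_n}$. This is zero under $\pi_{\rB}$ and at most $M$ under $\pi_{\rA}$. Since $\sum_{n\ge1}\beta^n=\gamma/\delta$, we get \eqref{e.right} for $i=\rB$, and also \eqref{e.wrong}.

Now use $\pi_{\rA}$ from $Y_0=\rA$. Then always $\Delta_n^f\le\phi M$. If $|Z_{T_j}-Z_{T_{j-1}}|<M/2$ for all $j\le n$, the strategy identifies $Y_{T_n}$ correctly and $\Delta_n^f=0$. Markov's inequality yields
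\[
\E_{x,\rA}[e^{-\delta T_n}\Delta^f_n]\le\phi M\cdot n\beta^{n-1}\cdot\frac{2z^*}{M},
\]
which is summable and independent of $M$. This completes \eqref{e.right}.

Finally, take any strategy and put $y=U_{T_1}$, which is a function of $O_1$. On the event defining $Q^{\rA}$ we have $\Delta_1^f\ge(\theta-1)(M-y)^+$. On the event defining $Q^{\rB}$ we have $\Delta^f_1=(1-\beta)y$. Since $(M-y)^++y\ge M$, integration against $Q^{\rA}\wedge Q^{\rB}$ gives $\E_{x,p}[e^{-\delta T_1}\Delta_1^f]\ge\varepsilon_pQ_M(x)M$. Together with \eqref{e.approx}, this proves \eqref{e.upper}.
\end{proof}

As a first application, knowledge of the regime can be made as valuable as we wish.

\begin{lem}\label{l.info}
Let $Z_t^{\rA}=Z_t^{\rB}=-ct$. For every prior an optimal strategy exists, and
\[
I_M:=\tfrac12V(0,\rA)+\tfrac12V(0,\rB)-V(0,\tfrac12)\longrightarrow\infty\qquad\text{as }M\to\infty .
\]
\end{lem}

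\begin{proof}
The posterior $\Pi_n$ of the disclosed problem depends only on $T_n$ and on whether the loss has occurred. The latter can be read from the parity of $(X_{T_n}+cT_n)/M$. The rule of Proposition \ref{p.disc} is therefore a strategy in our sense, and it is optimal.

Let $M\ge c$, and consider the event that $T_1\le1$, $G_{T_1}=1$ and $Y_{T_1}=Y_0$. On this event $U_{T_1-}\ge2M-c\ge M$, and $O_1$ is the same function of $(T_1,G)$ for both initial regimes. Hence $Q_M(0)\ge e^{-\nu}\Pp(T_1\le1,\,G_{T_1}=1)$. Now apply \eqref{e.right} and \eqref{e.upper}.
\end{proof}

\section{Failure of Double Barrier Strategies}\label{s.main}

We now define the five-regime model. Its parameters are $0<\alpha<L$, positive numbers $c,\lambda,\mu,M$, and the law $F$ of a random variable $J$ with values in $(\alpha,L]$. We also fix $\nu$ satisfying \eqref{e.theta}. In the regimes $\ro,\ra,\rb$, the process $X$ is the pure drift $-ct$. On $\{\rA,\rB\}$ it is the model of Lemma \ref{l.info}. The switches are as follows.
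\[
\begin{array}{c|ccccc}
\text{switch}&\ro\to\ra&\ro\to\rb&\ra\to\rA&\rb\to\rB&\rA\to\rB\\ \hline
\text{rate}&\lambda/2&\lambda/2&\mu&\mu&\nu\\
\text{loss}&\alpha&J&J+L-\alpha&L&M
\end{array}
\]
Start in $\ro$ with $x\in[0,L]$. Let $\zeta$ and $\tau=\zeta+\eta$ be the first two switching times. Each route uses one copy of $J$, so we may take $\zeta$, $\eta$, $J$, $Y_\tau$ and the dates to be independent. On both routes the total loss up to $\tau$ is $J+L$. The second loss exceeds the surplus, so $R$ jumps at $\tau$ and $U_\tau=0$.

Assume that
\begin{equation}\label{e.mu}
\mu\ge\gamma,\qquad \phi\mu>\mu+\delta,
\end{equation}
and define, for $u\in\mathbb R$,
\[
H(u)=\phi\int_0^u\E\big[e^{-\delta(\eta\wedge(z^+/c))}\big]\dd z .
\]
Then $H'\ge\phi\mu/(\mu+\delta)>1$. Before $\zeta$ the record is a function of the dates. Every strategy $\pi$ therefore induces a strategy $\pi^\circ$ for the problem of Section 3.1, namely what $\pi$ does if no switch occurs. The next lemma reduces the five-regime problem exactly to that problem.

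\begin{lem}\label{l.red}
There is a constant $C_0$ such that the payoff
\begin{equation}\label{e.omega}
\omega_F(y)=C_0+\tfrac12H(y-\alpha)+\tfrac12\E[H(y-J)]-I_M\,\E\big[e^{-(\delta+\gamma)\eta}\one_{\{J+c\eta<y\}}\big]
\end{equation}
satisfies $V_\pi(x,\ro)\le V^{\omega_F}_{\pi^\circ}(x)$ for all $x\in[0,L]$ and all $\pi$. Every auxiliary strategy is induced by some $\pi$ for which equality holds. Moreover, $O_n$ determines whether $Y_{T_n}=\ro$.
\end{lem}

\begin{proof}
The payoffs before $\zeta$ agree. Put $y=U_{\zeta-}$, which is a function of $\zeta$ and the earlier dates.

\emph{The interval $[\zeta,\tau]$.} Condition on $J$ and $Y_\tau$, and discount to time $\zeta$. Let $J_2$ be the second loss. From a surplus $u\in[0,L]$ and without dividends, the expected cost of injections up to and including $\tau$ is
\[
\phi\,\E\Big[\int_{\eta\wedge(u/c)}^{\eta}ce^{-\delta t}\dd t+e^{-\delta\eta}\big(J_2-(u-c\eta)^+\big)\Big]=\frac{\phi(c+\mu J_2)}{\mu+\delta}-H(u).
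\]
Indeed, the two sides agree at $u=0$ and have the same derivative. The right side is also the cost for $u<0$, when $-u$ is injected at once. We apply it with $u=y-\alpha$ or $u=y-J$.

By lack of memory, dividends at dates in $(\zeta,\tau)$ change the expected payoff on this interval by the expected discounted sum of the terms $\xi_n+H(U_{T_n})-H(U_{T_n-})$. These terms are non-positive because $H'>1$. After averaging over $J$ and $Y_\tau$, the interval thus contributes at most a constant plus $\frac12H(y-\alpha)+\frac12\E[H(y-J)]$. Equality holds if no dividend is paid.

\emph{The period after $\tau$.} Define
\[
\mathcal B=\{\text{there is no date in }(\zeta,\tau],\ \text{and }J+c\eta<y\}.
\]
The pair $(\tau,\one_{\mathcal B})$ is independent of $Y_\tau$. Given $\tau$ and the observations up to $\tau$, the continuation of $\pi$ is a strategy for the model of Lemma \ref{l.info} with initial surplus zero. Its conditional payoff is therefore at most $V(0,Y_\tau)$.

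On $\mathcal B$ there is no injection in $[\zeta,\tau)$ on either route, because $\alpha<J$. The injection at $\tau$ equals $J+L+c\eta-y$ on both routes. Hence on $\mathcal B$ the continuation strategy is the same for both values of $Y_\tau$, and its average payoff is at most $V(0,\frac12)$. The period after $\tau$ thus contributes at most
\begin{equation}\label{e.after}
\E\Big[e^{-\delta\tau}\Big(\tfrac12V(0,\rA)+\tfrac12V(0,\rB)-I_M\one_{\mathcal B}\Big)\Big].
\end{equation}
Given $\zeta$, $y$, $\eta$ and $J$, the probability of no date in $(\zeta,\tau]$ is $e^{-\gamma\eta}$. This proves the inequality, with $\omega_F$ as in \eqref{e.omega}.

\emph{Equality.} Up to $\tau$, the accumulated loss is $S_t=-X_t-ct$. It is known at the dates and at the jump times of $R$. The time $\tau$ is the first jump time of $R$ with $S>L$, so it can be read from the record. At a date before $\tau$, the regime is $\ro$, $\ra$ or $\rb$ according as $S=0$, $S=\alpha$ or $S>\alpha$. This proves the last assertion. It also lets the manager follow $\pi^\circ$ in $\ro$ and pay nothing in $\ra$ and $\rb$.

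Let $T$ be the last of $T_0,T_1,\dots$ before $\tau$. If $S_T>0$, then $Y_\tau$ is known. If $S_T=0$, the manager learns $J=S_\tau-L$ at time $\tau$, and hence knows whether $\mathcal B=\{J+c(\tau-T)<U_T\}$ has occurred. Furthermore,
\[
R_{\tau-}-R_T=\begin{cases}(\alpha+c(\tau-T)-U_T)^+,&Y_\tau=\rA,\\ (J+c(\tau-T)-U_T)^+,&Y_\tau=\rB.\end{cases}
\]
Outside $\mathcal B$ the second value is almost surely positive, because $\eta$ has a density. It then differs from the first, so $Y_\tau$ is known. After $\tau$, let the manager use an optimal strategy for the prior $\frac12$ on $\mathcal B$, and an optimal strategy for the known regime otherwise. These exist by Lemma \ref{l.info}, and they attain \eqref{e.after}.
\end{proof}

It remains to choose $F$ so as to produce a given payoff.

\begin{lem}\label{l.real}
Let $c>0$, and let $\omega$ have the properties in Lemma \ref{l.design}(ii). Then $\mu$, $M$ and $F$ can be chosen so that \eqref{e.mu} holds and $\omega_F-\omega$ is constant on $[0,L]$.
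\end{lem}

\begin{proof}
Take $\mu$ satisfying \eqref{e.mu} and so large that $\kappa:=(\mu+\delta+\gamma)/c\ge\kappa_0$. Put
\[
k(u)=\tfrac12\big(\phi-H'(u)\big)=\frac{\phi\delta}{2(\mu+\delta)}\big(1-e^{-(\mu+\delta)u^+/c}\big).
\]
Differentiating \eqref{e.omega}, we find for $y\in[0,L)$ that $h_F=\phi-(\omega_F)'_+$ is given by
\[
h_F(y)=k(y-\alpha)+\int k(y-j)F(\dd j)+\frac{\mu I_M}{c}\int_{(\alpha,y]}e^{-\kappa(y-j)}F(\dd j).
\]
This function is right-continuous, vanishes on $[0,\alpha]$, and does not involve the mass of $F$ at $L$.

Let $r=(k'+\kappa k)\one_{(0,\infty)}$ and $\bar r=\phi\delta/c$. For $u>0$, the number $r(u)$ is a convex combination of $\bar r/2$ and $(\bar r/2)(\mu+\delta+\gamma)/(\mu+\delta)$. Since $\mu\ge\gamma$, we have $0\le r\le\bar r$. On $(\alpha,L)$,
\begin{equation}\label{e.volt}
\dd h_F+\kappa h_F\,\dd y=\Big[r(y-\alpha)+\int r(y-j)F(\dd j)\Big]\dd y+\frac{\mu I_M}{c}F(\dd y).
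\end{equation}

By \eqref{e.cond}, $e^{\kappa_0y}h(y)$ is non-decreasing, so $h\ge0$. Thus $\Sigma:=\dd h+\kappa h\,\dd y$ is a finite measure on $(\alpha,L)$ with $\Sigma\ge2\bar r\,\dd y$. By Lemma \ref{l.info} we can fix $M$ such that
\[
\mu I_M/c>\Sigma((\alpha,L))+\bar rL .
\]
For a sub-probability measure $F$ on $(\alpha,L)$, define
\[
\Psi(F)(\dd y)=\frac{c}{\mu I_M}\Big(\Sigma(\dd y)-\Big[r(y-\alpha)+\int r(y-j)F(\dd j)\Big]\dd y\Big).
\]
The square bracket lies in $[0,2\bar r]$, so $\Psi(F)$ is again a sub-probability measure. In total variation norm, $\Psi$ has Lipschitz constant at most $c\bar rL/(\mu I_M)<1$. Take its fixed point and place the missing mass at $L$. By \eqref{e.volt}, $\dd\big(e^{\kappa y}(h_F-h)\big)=0$ on $(\alpha,L)$. Hence $h_F=h$ on $[0,L)$. Both $\omega_F$ and $\omega$ are Lipschitz, so their difference is constant.
\end{proof}

We can now prove the two theorems.

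\begin{proof}[Proof of Theorem \ref{t.five}]
(i) Take $\alpha,c,\lambda,w,\omega$ from Lemma \ref{l.design}, and then $\mu,M,F$ from Lemma \ref{l.real}. By Lemmas \ref{l.ver} and \ref{l.red}, $V(\cdot,\ro)-w$ is constant on $[0,L]$. Since $w'=v'$ on $[a,L]$, part (i) follows. The same lemmas show that an optimal strategy exists. They also show that, under any optimal strategy, $U_{T_n}$ maximizes $g(y)=w(y)-y$ over $[0,U_{T_n-}]$ almost surely on $\{T_n<\zeta\}=\{Y_{T_n}=\ro\}$.

(ii) Choose smooth functions $\rho_1,\rho_2\ge0$ on $[0,L]$ such that $\{\rho_1>0\}$ is the interior of $K$ relative to $[0,L]$, and $\{\rho_2=0\}=K$. Scale them so that $\rho_1-\rho_2'<\phi-1$. Apply the construction of (i), with $a/2$ in place of $a$, to
\[
v(y)=y+\int_0^y\rho_1(z)\dd z-\rho_2(y).
\]
On $[0,a/2]$ we have $\rho_2=0$ and $v'>1$, so $w'>1$ there. Therefore $g=g_0-\rho_2$, where $g_0'\ge0$, and $g_0'>0$ exactly on the relative interior of $K$.

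It follows that the maximum of $g$ over $[0,u]$ is $g_0(u)$. It is attained exactly at those $y\in K\cap[0,u]$ for which $g_0(y)=g_0(u)$. Because $K$ is the closure of its interior, the last condition means that $(y,u)\cap K=\emptyset$. The maximizer is thus unique and equal to $\max(K\cap[0,u])$, unless $u$ is the right endpoint of a component of $[0,L]\setminus K$. There are only countably many such endpoints. On $\{T_n<\zeta\}$, the variable $U_{T_n-}=(U_{T_{n-1}}-c(T_n-T_{n-1}))^+$ has no atom in $(0,L]$. This proves \eqref{e.band}.
\end{proof}

For $x=L$, the variable $U_{T_1-}$ has a positive density on $(0,L)$ on the event $\{T_1<\zeta\}$. On this event the posterior is concentrated at $\ro$. Hence, if $K$ is not an interval, no double barrier strategy whose upper barrier is a function of the posterior is optimal from $(L,\ro)$.

\begin{proof}[Proof of Theorem \ref{t.two}]
By Proposition \ref{p.slope},
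\[
\ell_0(u,p)=\sup_{y\le u}\{V(y,p)-y-V(0,p)\}\le(\phi-1)u,
\]
which is the upper bound. For the converse, choose first $\nu$ and then $p\in(0,1)$ so that
\begin{equation}\label{e.choice}
p\theta-(1-p)\gamma/\delta>\phi-\varepsilon/2 .
\end{equation}
In particular \eqref{e.theta} holds. We estimate $V(\cdot,p)$ at the three points $0$, $x$ and $M$.

From surplus zero, $R_t=-\inf_{s\le t}Z_s^{Y_0}$ for all small $t$. In case (a), the law of the iterated logarithm gives
\[
\limsup_{t\downarrow0}\frac{R_t}{\sqrt{2t\log\log(1/t)}}=\sigma_{Y_0}\quad\text{a.s.}
\]
In case (b), $R_t=c_{Y_0}t$ for all small $t$. Thus $O_1$ determines $Y_0$, and the manager can use $\pi_{Y_0}$. By \eqref{e.right} and \eqref{e.upper},
\begin{equation}\label{e.zero}
|V(0,p)-f(0,p)|\le C .
\end{equation}

From surplus $x$, consider the event
\[
\Big\{T_1\le1,\ G_{T_1}=1,\ Y_{T_1}=Y_0,\ \inf_{t\le T_1}Z_t>-x\Big\}.
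\]
On this event there is no injection before $T_1$, and $U_{T_1-}=x+2M+Z_{T_1}\ge M$. So $O_1$ is the same function of $(T_1,Z_{T_1})$ for both initial regimes. For each initial regime, the law of $(T_1,Z_{T_1})$ restricted to the event does not depend on $M$, and it dominates a measure with a positive density on $(0,1)\times(0,\infty)$. In case (a) this holds because killed Brownian motion has a positive density. In case (b) it suffices to consider paths of $Z^i$ with a single jump, occurring before time $x/c_i$. Hence $\inf_MQ_M(x)>0$. Since $f(x,p)\le f(0,p)+\phi x$, the bounds \eqref{e.upper} and \eqref{e.zero} give $V(x,p)\le V(0,p)-\varepsilon'M$ for some $\varepsilon'>0$ and all large $M$.

From surplus $M$, use $\pi_{\rA}$. We have $f(M,p)\ge f(0,p)+p\theta M$. Then \eqref{e.right}, \eqref{e.wrong}, \eqref{e.choice} and \eqref{e.zero} give, for all large $M$,
\[
V(M,p)\ge V(0,p)+(\phi-\varepsilon/2)M .
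\]

Now let $M>x$ be large, and let $b$ be any barrier. If $b\ge x$, then
\[
\frac{\ell_b(x,p)}{x}\ge\frac{x+V(0,p)-V(x,p)}{x}\ge\frac{\varepsilon'M}{x}.
\]
If $b<x$, then Proposition \ref{p.slope} gives $V(b,p)-b\le V(0,p)+(\phi-1)x$, and so
\[
\frac{\ell_b(M,p)}{M}\ge\frac{V(M,p)-M-(V(b,p)-b)}{M}\ge\phi-1-\frac\varepsilon2-\frac{(\phi-1)x}{M}.
\]
Neither bound depends on $b$, and both exceed $\phi-1-\varepsilon$ for large $M$.
\end{proof}

The model of Theorem \ref{t.five} uses large switching rates and three regimes with a pure drift, and the theorem makes no claim for initial surplus above $L$. We do not know whether two regimes already suffice for that theorem.

\begin{thebibliography}{99}

\bibitem{ACT11} H. Albrecher, E.C.K. Cheung and S. Thonhauser. Randomized observation periods for the compound Poisson risk model: dividends. \emph{ASTIN Bulletin} 41 (2011), 645--672.

\bibitem{APP07} F. Avram, Z. Palmowski and M.R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17 (2007), 156--180.

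\bibitem{AM05} P. Azcue and N. Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15 (2005), 261--308.

\bibitem{BT74} Y. Bar-Shalom and E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. \emph{IEEE Trans. Automat. Control} 19 (1974), 494--500.

\bibitem{BKY13} E. Bayraktar, A.E. Kyprianou and K. Yamazaki. On optimal dividends in the dual model. \emph{ASTIN Bulletin} 43 (2013), 359--372.

\bibitem{BCS07} A. Bensoussan, M. \c{C}akany{\i}ld{\i}r{\i}m and S.P. Sethi. Partially observed inventory systems: the case of zero-balance walk. \emph{SIAM J. Control Optim.} 46 (2007), 176--209.

\bibitem{BWY22} L. Bo, W. Wang and K. Yan. On De Finetti's control under Poisson observations: optimality of a double barrier strategy in a Markov additive model. arXiv:2210.07549.

\bibitem{CP08} L. Chen and E.L. Plambeck. Dynamic inventory management with learning about the demand distribution and substitution probability. \emph{Manuf. Serv. Oper. Manag.} 10 (2008), 236--256.

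\bibitem{DeA20} T. De Angelis. Optimal dividends with partial information and stopping of a degenerate reflecting diffusion. arXiv:1805.12035.

\bibitem{GLH26} Z. Gao, Y. Lv and J. He. Reinforcement learning for dividend optimization in partially observed regime-switching diffusion model. arXiv:2601.20387.

\bibitem{JP12} Z. Jiang and M. Pistorius. Optimal dividend distribution under Markov-regime switching. arXiv:0812.4978.

\bibitem{LP99} M.A. Lariviere and E.L. Porteus. Stalking information: Bayesian inventory management with unobserved lost sales. \emph{Management Sci.} 45 (1999), 346--363.

\bibitem{MMNP22} D. Mata, H.A. Moreno-Franco, K. Noba and J.-L. P\'erez. On the bailout dividend problem with periodic dividend payments for spectrally negative Markov additive processes. arXiv:2207.01126.

\bibitem{MNP25} D. Mata, K. Noba and J.-L. P\'erez. On optimal periodic dividend and capital injection strategies for general L\'evy models. arXiv:2505.06554.

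\bibitem{Noba21} K. Noba. On the optimality of double barrier strategies for L\'evy processes. arXiv:1908.05906.

\bibitem{Noba26} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.

\bibitem{Szo15} M. Sz\"olgyenyi. Dividend maximization in a hidden Markov switching model. arXiv:1602.04656.

\bibitem{WYY22} W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661.

\end{thebibliography}

\end{document}
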